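# Sharp rates for the inverse NOVELIST estimator under long memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The NOVELIST estimator of Huang and Fryzlewicz shrinks the sample covariance matrix towards a thresholded version of itself. For long memory covariances, $\sigma_{ij}\approx a|i-j|^{-\gamma}$ with $0<\gamma<1$, their operator norm bound for its inverse tends to zero only if $p=o(\sqrt n)$. We find the best worst-case polynomial rate of the inverse over a nonstationary class of such matrices, with the order of the variables unknown. Assume Gaussian data and $n\le p\le n^{O(1)}$, and require the estimate to be positive definite. With a soft target the exponent is $\min\{\gamma/(1+2\gamma),(1-\gamma)/2\}$. For $\gamma<1/2$ this rate is minimax among all estimators, with no logarithmic loss. With a hard target the exponent is strictly smaller: we determine it for $\gamma>0.3084\ldots$, and for $\gamma<0.3084\ldots$ consistency is impossible. The lower bounds cover every data-driven threshold and every real shrinkage intensity.

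## INTRODUCTION

**Importance and difficulty**

- Huang and Fryzlewicz [8] bound the errors of NOVELIST and of its inverse by the same quantity,
$$(1-\delta)\,p\sqrt{\log p/n}+\delta\,c_0(p)(\log p/n)^{(1-q)/2}.$$
In their long memory scenario $c_0(p)\asymp p^{1-\gamma q}$, so no choice of $\delta$ and $q$ gives consistency unless $p=o(\sqrt n)$.
- For large $p$, thresholding discards a part of $\Sigma$ with a very large norm. That part lies mostly in directions where $\Sigma^{-1}$ is small, so the inverse may still be accurate. Proving this requires bounds that do not pass through the error for $\Sigma$.

**Existing results**

- Thresholding
  - On sparse classes, hard and soft thresholding have the same rate (Bickel and Levina [1]; Rothman, Levina and Zhu [10]). Here their rates differ by a power of $n$.
  - Neither rule preserves positive definiteness in general (Guillot and Rajaratnam [6]).
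- Precision matrices
  - With known order, bounded spectrum and decay $|i-j|^{-1-\gamma}$, tapering attains $n^{-\gamma/(1+2\gamma)}$ (Cai, Zhang and Zhou [4]; Hu and Negahban [7]). For $\gamma<1/2$ we attain this rate with unknown order and an unbounded long memory component.
  - CLIME [3] needs no ordering. For rows decaying like $|i-j|^{-1-\gamma}$, its guarantee has exponent below $\gamma/(2+2\gamma)$.
- Long memory
  - Ing, Chiou and Guo [9] estimate the inverse autocovariance matrix of one stationary series by a Cholesky method. They regard truncation error as ruling out the inversion of banded or tapered estimates. Lemma 3 shows that truncation error alone need not be an obstacle.
  - Tian and Yao [11] obtain ratio consistency by averaging along diagonals. Both [9] and [11] use stationarity and a known order.

## METHODS

**Estimator**

- Let $S$ be the sample covariance matrix, with divisor $n$ and known mean zero, of $n$ independent copies of $\boldsymbol X\in\mathbb R^p$. Put
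$$\hat\Sigma^N=(1-\delta)S+\delta\,T(S,\lambda).$$
- The target $T(S,\lambda)$ keeps the diagonal of $S$. To the other entries it applies $T(z)=\operatorname{sign}(z)(|z|-\lambda)_+$ (soft) or $T(z)=z1(|z|>\lambda)$ (hard).

**A long memory class**

- Fix $0<\gamma<1$, $a>0$ and $M>\varepsilon_0>0$. The autocovariances of fractionally integrated noise are
$$r_t=a\,\frac{\Gamma(t+\frac{1-\gamma}2)}{\Gamma(t+\frac{1+\gamma}2)}=at^{-\gamma}\{1+O(1/t)\}.$$
Write $\Sigma_0=\{r_{|i-j|}\}$.
- The class $\mathcal L$ consists of all $\Sigma$ such that, after some relabelling of the variables,
$$\lambda_{\min}(\Sigma)\ge\varepsilon_0,\qquad |\sigma_{ij}-r_{|i-j|}|\le M(1+|i-j|)^{-1-\gamma}\quad\text{for all }i,j.$$
For suitable constants it contains fractional Gaussian noise, and also the matrix $|i-j|^{-\gamma}$ of [8] with a large enough diagonal.
- Our extremal example is fractionally integrated noise with unequal measurement errors:
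$$\Sigma^\sharp=\Sigma_0+\operatorname{diag}(M,\varepsilon_0,M,\varepsilon_0,\dots)\in\mathcal L.$$

**Motivation: link to tapering**

- For small $\lambda$, define $k$ by $r_k>\lambda\ge r_{k+1}$, so that $k\asymp\lambda^{-1/\gamma}$. The size of an entry reveals its lag. Soft thresholding therefore acts like a taper of width $k$, and hard thresholding like a band.
- Noise blurs the edge of the band over about
$$w=k/(\lambda\sqrt n)$$
diagonals. Each entry there costs about $n^{-1/2}$ under the soft rule and $\lambda$ under the hard rule. This is what separates the two rates.

## CONSISTENCY AND PROPERTIES

Throughout, $n,p\to\infty$. Put $\gamma_*=\min(\gamma,1-\gamma)$ and
$$\alpha_s=\min\Big\{\frac{\gamma}{1+2\gamma},\frac{1-\gamma}2\Big\},\qquad \alpha_h=\frac{\gamma_*}{2+2\gamma_*}<\alpha_s .$$
Let $\gamma_0=0.3084\ldots$ be the classical Littlewood–Salem–Izumi constant [15, Ch. V]. The integral $\int_0^{3\pi/2}t^{-\gamma}\cos t\,dt$ is negative for $\gamma<\gamma_0$ and positive for $\gamma>\gamma_0$.

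**Consistency**

- **Proposition 1** *Let $\delta\in[0,1]$. In each case below, suppose the rate in (A) tends to zero. Then, uniformly on $\mathcal L$, $\hat\Sigma^N$ is positive definite with probability tending to one and satisfies the stated bound.*

  *(i) Suppose $\max_j\mathbb E\exp(t_0X_j^2)\le C_0$ for fixed $t_0,C_0>0$, and $\log p/n\to0$. Let the target be soft, or hard with $\gamma>\gamma_0$. If $\lambda\asymp(\log p/n)^{\gamma/(2+2\gamma_*)}$, then*
$$\|(\hat\Sigma^N)^{-1}-\Sigma^{-1}\|=\underbrace{O_p\Big((1-\delta)p\sqrt{\tfrac{\log p}n}\Big)}_{(A)}+\underbrace{O_p\Big(\delta\big(\tfrac{\log p}n\big)^{\alpha_h}\log^2\tfrac n{\log p}\Big)}_{(B)}.$$

  *(ii) Suppose the data are Gaussian and $\log p\le n^{\gamma_*/8}$. Let the target be soft. If $\lambda\asymp n^{-\gamma/\min(1+2\gamma,2)}$, then*
$$\|(\hat\Sigma^N)^{-1}-\Sigma^{-1}\|=\underbrace{O_p\Big((1-\delta)\big(\sqrt{p/n}+p/n\big)\Big)}_{(A)}+\underbrace{O_p\big(\delta\,n^{-\alpha_s}L_n\big)}_{(B)},$$
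  *where $L_n=1$ for $\gamma<1/2$ and $L_n=\log^2n$ otherwise.*

**Lower bounds**

- **Proposition 2** *For Gaussian data there is $c>0$ such that, for large $n$ and $p$, every estimator $\hat\Omega$ satisfies*
$$\sup_{\Sigma\in\mathcal L}P\Big(\|\hat\Omega-\Sigma^{-1}\|\ge c\min\{\sqrt{p/n},\,n^{-\gamma/(1+2\gamma)}\}\Big)\ge\tfrac12 .$$
  *This holds even if the order of the variables is known.*

- **Proposition 3** *Let the data be Gaussian, $\Sigma=\Sigma^\sharp$ and $p\ge n$. There is $c>0$ such that the following holds with probability tending to one, simultaneously for all $\delta\in\mathbb R$ and $\lambda\ge0$. If $\hat\Sigma^N$ is positive definite, then $\|(\hat\Sigma^N)^{-1}-\Sigma^{-1}\|$ is at least*

  *(a) $cn^{-\alpha_s}$, for the soft target and $\gamma\ge1/2$;*

  *(b) $cn^{-\alpha_h}/\log^2n$, for the hard target and every $\gamma$;*

  *(c) $c$, for the hard target and $\gamma<\gamma_0$.*

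**Target and rate of convergence**

Let the data be Gaussian and $n\le p\le n^{O(1)}$. Consider all data-driven choices of $(\delta,\lambda)\in\mathbb R\times[0,\infty)$ that make $\hat\Sigma^N$ positive definite with probability tending to one. The *best exponent* is the supremum of those $\alpha$ for which such a choice estimates $\Sigma^{-1}$ with error $O_p(n^{-\alpha})$ uniformly on $\mathcal L$. The propositions immediately give the following.

- **Scenario 1** *Soft target.*

  **Corollary 1** *The best exponent is $\alpha_s$ for every $\gamma\in(0,1)$. For $\gamma<1/2$, the choice $\delta=1$ attains the minimax rate $n^{-\gamma/(1+2\gamma)}$.*

- **Scenario 2** *Hard target.*

  **Corollary 2** *The best exponent is $\alpha_h$ for $\gamma>\gamma_0$. For $\gamma<\gamma_0$, no such choice is uniformly consistent.*

## PROOFS

**Notation and standard facts**

The estimator commutes with relabelling, so we use the order in the definition of $\mathcal L$. Write
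$$N=\hat\Sigma^N,\quad T=T(S,\lambda),\quad E=S-\Sigma,\quad\Delta=\Sigma-\Sigma_0,\quad\Omega=\Sigma^{-1},\quad\Omega_0=\Sigma_0^{-1}.$$
The identity matrix is $\mathbb I$. Constants $c,C$ depend only on the fixed parameters, and *dyadic* lengths are powers of two. We use the Hoeffding, Bernstein and Gaussian concentration inequalities, and the usual singular value bounds for sub-Gaussian matrices [13].

Let $\mathcal T(g)$ be the $p\times p$ Toeplitz matrix of the Fourier coefficients of $g$ on $[-\pi,\pi]$. The formulas for fractionally integrated noise [2, §13.2] give the following.

- $\Sigma_0=\mathcal T(f)$, where $f(\omega)$ is a positive multiple of $|2\sin(\omega/2)|^{\gamma-1}$.
- $r_t-r_{t+1}\asymp t^{-1-\gamma}$ and $r_{t-1}-2r_t+r_{t+1}\asymp t^{-2-\gamma}$ for $t\ge1$.
- For $t\ne0$, the Fourier coefficients of $1/f$ are $-J_t$, with $0\le J_t\le C|t|^{\gamma-2}$. Since $1/f$ vanishes at $0$, its zeroth coefficient is $\nu=\sum_{t\neq0}J_t$.

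We have $\|\Delta\|\le C$, and hence $\Sigma\preceq C\Sigma_0$. Let $D$ have the orthonormal rows $d_i=(e_{2i-1}-e_{2i})/\sqrt2$. Since $(1-e^{\mathrm i\omega})f$ is bounded,
$$\|D\Sigma\|\le C,\qquad |\Sigma(e_i-e_{i+1})|\le C. \tag{1}$$

**Bias of the inverse**

For $\kappa\ge0$, put $f_\kappa=f/(1+\kappa f)$ and $W_\kappa=\mathcal T(f_\kappa)$. The first lemma controls the boundary effects that arise when a finite Toeplitz matrix is inverted.

**Lemma 1** *For an integer $\ell\ge1$, let $\chi_\ell=1(|\omega|\le\pi/\ell)$ and $s_\ell=\sum_{t=1}^\ell t^{2\gamma-2}$. If $0\le\kappa\le\ell^{\gamma-1}$, then*
$$\|W_\kappa^{-1}\mathcal T(\chi_\ell)W_\kappa^{-1}\|\le Cs_\ell/\ell .$$

*Proof.* By continuity we may take $\kappa>0$. Let $L=(\nu+\kappa)\mathbb I-J$ be the convolution operator on $\ell^2(\mathbb Z)$ with symbol $1/f_\kappa$. Put $I=\{1,\dots,p\}$ and $I'=\mathbb Z\setminus I$. Since $W_\kappa=(L^{-1})_{II}$,
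$$W_\kappa^{-1}=L_{II}-Q,\qquad Q=J_{II'}L_{I'I'}^{-1}J_{I'I}. \tag{2}$$
The Neumann series shows that $L_{I'I'}^{-1}$ has nonnegative entries. Also $J_{I'I}\mathbf 1\le L_{I'I'}\mathbf 1$. So $Q$ is symmetric, has nonnegative entries, and satisfies $Q\mathbf 1\le J_{II'}\mathbf 1$.

Let $\rho_x$ be the distance from $x$ to whichever of $I,I'$ does not contain it. The $I\times\mathbb Z$ matrix $Q'=[Q,J_{II'}]$ has row and column sums at most $C\rho_x^{\gamma-1}$ at index $x$.

The norm to be bounded is the supremum of $|W_\kappa^{-1}\phi_I|^2$ over unit vectors $\phi\in\ell^2(\mathbb Z)$ with frequencies in $[-\pi/\ell,\pi/\ell]$. Such vectors satisfy $\|\phi\|_\infty^2\le1/\ell$ and $|L\phi|^2\le C\ell^{2\gamma-2}$. By (2),
$$|(W_\kappa^{-1}\phi_I-L\phi)_t|\le\sum_xQ'_{tx}|\phi_x|,\qquad t\in I.$$
The squares of the right sides, summed over $\rho_t\le\ell$, total at most $Cs_\ell/\ell$. By Cauchy–Schwarz, the remaining squares total at most
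$$C\ell^{\gamma-1}\sum_x\rho_x^{\gamma-1}|\phi_x|^2\le C\ell^{\gamma-1}(\ell^\gamma/\ell+\ell^{\gamma-1})\le C\ell^{2\gamma-2}.$$
Finally, $\ell^{2\gamma-2}\le s_\ell/\ell$. ∎

From now on $\kappa=k^{\gamma-1}$, $W=W_\kappa$ and $m_k(\omega)=\min(k,\pi/|\omega|)$. Then $f_\kappa\asymp m_k^{1-\gamma}$ and $W\succeq c\mathbb I$. Define
$$h=k^{\gamma-1}m_k^{2-2\gamma}\ \ \text{(soft)},\qquad h=k^{\gamma-1}m_k^{2-2\gamma}+k^{-\gamma}m_k\ \ \text{(hard)}.$$
In both cases $h\le Cf_\kappa$. Let $\beta(k)=k^{-\gamma}$ for the soft target with $\gamma<1/2$, and $\beta(k)=k^{-\gamma_*}\log^2k$ otherwise.

For fixed $b>0$ we have $m_k^b\le C\sum\ell^b\chi_\ell$, the sum being over dyadic $\ell\le k$. Lemma 1 therefore gives
$$\|W^{-1}\mathcal T(h)W^{-1}\|+\|\Omega_0\mathcal T(h)\Omega_0\|\le C\beta(k). \tag{3}$$
This argument applies to every real $k\ge2$. The derivative of $W_\kappa^{-1}$ in $\kappa$ is $W_\kappa^{-1}\mathcal T(f_\kappa^2)W_\kappa^{-1}$, which by (3) has norm at most $C\beta(k)/\kappa$. Integrating from $0$ to $\kappa$,
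$$\|W^{-1}-\Omega_0\|\le C\int_k^\infty\beta(x)\frac{dx}x\le C\beta(k). \tag{4}$$

**Lemma 2** *Let $\tilde f(\omega)=\sum_{t\in\mathbb Z}T(r_{|t|})e^{\mathrm it\omega}$. Let the target be soft, or hard with $\gamma>\gamma_0$. For large $k$,*
$$|\tilde f-f_\kappa|\le Ch,\qquad\tilde f\ge cf_\kappa .$$

*Proof.* For the soft target, the coefficients $\min(r_{|t|},\lambda)$ of $f-\tilde f$ have second differences with absolute sum $O(k^{-1-\gamma})$. So $|f-\tilde f|\le Ck^{-1-\gamma}\omega^{-2}$. For the hard target, Abel summation gives $|f-\tilde f|\le Ck^{-\gamma}/|\omega|$. Together with $f-f_\kappa\le\kappa f^2$, this proves the first claim for $|\omega|\ge\pi/k$. For smaller $|\omega|$, both $|\tilde f|$ and $f_\kappa$ are $O(k^{1-\gamma})=O(h)$.

For the second claim with the soft target we use Pólya's convexity argument. The sequence $y_t=(r_t-\lambda)_+$ is convex, and
$$\tilde f=\sum_{\ell\ge1}(y_{\ell-1}-2y_\ell+y_{\ell+1})\Big|\sum_{j=1}^{\ell}e^{\mathrm ij\omega}\Big|^2\ge c\sum_{\ell\le\min(k-1,\pi/|\omega|)}\ell^{-\gamma}\ge cf_\kappa .$$

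For the hard target, the Abel bound gives $\tilde f\ge f/2$ when $k|\omega|$ exceeds a large constant. Uniformly for bounded $x$,
$$k^{\gamma-1}\tilde f(x/k)\to2a\int_0^1t^{-\gamma}\cos(xt)\,dt. \tag{5}$$
The local minima of $x\mapsto\int_0^xt^{-\gamma}\cos t\,dt$ on $(0,\infty)$ occur at $3\pi/2+2\pi j$ and increase with $j$. So the limit in (5) is positive for every $x$ when $\gamma>\gamma_0$. ∎

Define
$$R=T-\Delta-\mathcal T(\tilde f),\qquad\vartheta=\|\Sigma^{-1/2}E\Sigma^{-1/2}\|.$$

**Lemma 3** *Take a target as in Lemma 2. Suppose $\pm R\preceq\zeta W$ with $\zeta>0$, and that $\eta=\beta(k)+\zeta$ is sufficiently small. If $\delta\in[0,1]$ and $(1-\delta)\vartheta\le1/4$, then $N\succ0$ and*
$$\|N^{-1}-\Omega\|\le C\{(1-\delta)\vartheta+\delta\eta\}.$$

*Proof.* Put $A=T-\Delta$, $V=A-W$ and $H=C\mathcal T(h)+\zeta W$. By Lemma 2, $A\succeq cW$ and $\pm V\preceq H\preceq CA$. Hence $VA^{-1}V\preceq CVH^{-1}V\preceq CH$. The identity
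$$A^{-1}-W^{-1}=W^{-1}(VA^{-1}V-V)W^{-1},$$
together with (3) and (4), gives $\|A^{-1}-\Omega_0\|\le C\eta$.

Next we restore $\Delta$. Let $Y_s=(1-s)\Omega_0+sA^{-1}$ for $0\le s\le1$. The matrix $(\mathbb I+\Omega_0\Delta)^{-1}=\Omega\Sigma_0=\mathbb I-\Omega\Delta$ has bounded norm, so each $\mathbb I+Y_s\Delta$ has a bounded inverse. Thus $Y_s^{-1}+\Delta$ is a path of invertible symmetric matrices from $\Sigma$ to $T$, and $T\succ0$. Since $T^{-1}=(\mathbb I+A^{-1}\Delta)^{-1}A^{-1}$, we get $\|T^{-1}-\Omega\|\le C\eta$.

If $\vartheta\le1/2$, convexity of the inverse gives $N^{-1}\preceq(1-\delta)S^{-1}+\delta T^{-1}$. If $\vartheta>1/2$, then $\delta\ge1/2$ and $N^{-1}\preceq T^{-1}/\delta$. In both cases $N\succ0$ and
$$N^{-1}-\Omega\preceq C\{(1-\delta)\vartheta+\delta\eta\}\mathbb I .$$

For the other direction, $W\preceq\Sigma_0$ gives $T-\Sigma\preceq H$. So
$$\Omega-N^{-1}\preceq\Omega(N-\Sigma)\Omega\preceq(1-\delta)\vartheta\,\Omega+\delta\,\Omega H\Omega .$$
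By (3), $\|\Omega H\Omega\|\le\|\Omega\Sigma_0\|^2\|\Omega_0H\Omega_0\|\le C\eta$. ∎

**Sampling error**

Let $B_{ij}=1(|i-j|\le k)$, and let $\circ$ denote the entrywise product.

**Lemma 4** *Suppose $\max|E_{ij}|\le\tau$, and that $\lambda$ and $\tau/\lambda$ are sufficiently small. For either target, $\|R\|\le C(\lambda+k\tau)$. For the soft target, with $g_{ij}=\big||i-j|-k\big|$,*
$$\|R-B\circ E\|\le C\lambda+\max_i\sum_{j:\,g_{ij}\le Ck\tau/\lambda}\big(|E_{ij}|-c\lambda g_{ij}/k\big)_+ .$$

*Proof.* We bound absolute row sums. The diagonal entries of $R-B\circ E$ are at most $\lambda$. For $t=|i-j|\ge1$ and $z=\Delta_{ij}+E_{ij}$, the $(i,j)$ entry is $y_{ij}-(1-B_{ij})\Delta_{ij}$, where
$$y_{ij}=T(r_t+z)-T(r_t)-B_{ij}z.$$
The terms $(1-B_{ij})\Delta_{ij}$ have absolute row sums $O(\lambda)$.

We have $y_{ij}=0$ unless $|z|\ge|r_t-\lambda|$. The gap $|r_t-\lambda|$ is at least $cr_t$ for $t\le k/2$, at least $c\lambda$ for $t\ge2k$, and at least $c\lambda(g_{ij}-1)/k$ in between. Hence $y_{ij}\ne0$ requires $t\le C$ or $g_{ij}\le C(1+k\tau/\lambda)$, and then $|y_{ij}|\le C\lambda$. With $\|B\circ E\|\le(2k+1)\tau$, this proves the first claim.

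For the soft target we also have $|y_{ij}|\le(|z|-|r_t-\lambda|)_+$. Moreover $|\Delta_{ij}|\le|r_t-\lambda|/2$ when $C\le g_{ij}\le k/2$. This proves the second claim. ∎

**Lemma 5** *Let the data be Gaussian. Let $I$ be a subset of an interval of length $m\le n$, with $i\notin I$, and let the functions $\phi_j$ be 1-Lipschitz. For $1\le x\le n$, with probability at least $1-4e^{-x}$,*
$$\Big|\sum_{j\in I}\Big\{\phi_j(E_{ij})-\mathbb E\phi_j\big(Z\sqrt{\sigma_{ii}\sigma_{jj}/n}\big)\Big\}\Big|\le Cm^{1-\gamma/2}\sqrt{x/n},\qquad Z\sim N(0,1).$$

*Proof.* Condition on the sample of the $i$th variable. With probability at least $1-2e^{-x}$ we have $|E_{ii}|\le C\sqrt{x/n}$. The vector $(E_{ij})_{j\in I}$ is conditionally Gaussian, with means $\sigma_{ij}E_{ii}/\sigma_{ii}$ and covariances $S_{ii}(\sigma_{jj'}-\sigma_{ij}\sigma_{ij'}/\sigma_{ii})/n$.

As a function of a standard Gaussian vector, the sum has squared Lipschitz constant at most $Cn^{-1}\sum_{j,j'\in I}|\sigma_{jj'}|\le Cm^{2-\gamma}/n$. Gaussian concentration bounds its deviation from the conditional mean. Replacing the conditional means and standard deviations by $0$ and $\sqrt{\sigma_{ii}\sigma_{jj}/n}$ costs at most $C\sqrt{x/n}\sum_{j\in I}(|\sigma_{ij}|+n^{-1/2})$, which is within the stated bound. ∎

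The next lemma is a weighted version of the banding bound of Xiao and Bunea [14]. The dyadic splitting of a triangle in (c) is in the spirit of Christ and Kiselev [5].

**Lemma 6** *Let the data be Gaussian and $k+\log p\le n$. With probability at least $1-1/p$,*
$$\pm B\circ E\preceq C\sqrt{(k+\log p)/n}\;W.$$

*Proof.* Let $K$ be dyadic with $k\le K<2k$. Pad vectors in $\mathbb R^k$ with zeros to length $K$, and write $u(I)=\sum_{i\in I}u_i$. With $I,J$ ranging over dyadic subintervals of $\{1,\dots,K\}$, define
$$[u]^2=\sum_I|I|^{-\gamma}u(I)^2,\qquad[A]^2=\sum_{I,J}|I|^{-\gamma}|J|^{-\gamma}A(I\times J)^2 .$$
Cut the indices into consecutive blocks of length $k$, extending vectors by zero beyond $p$. We need three inequalities.

*(a) If $u$ is supported in one block, then $u^T\Sigma u\le C[u]^2$.*

We have $f\le C\sum_{\ell\text{ dyadic}}\ell^{-1-\gamma}|\sum_{j=1}^\ell e^{\mathrm ij\omega}|^2$. Thus
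$$u^T\Sigma u\le C\sum_{\ell\text{ dyadic}}\ell^{-1-\gamma}\sum_{x\in\mathbb Z}u([x,x+\ell))^2 .$$
Split $[x,x+\ell)\cap[1,K]$ into maximal dyadic intervals $I$. By Cauchy–Schwarz, $u([x,x+\ell))^2\le\ell\sum u(I)^2/|I|$. A proper dyadic subinterval $I$ occurs for at most $4|I|$ values of $x$, because an endpoint must lie in its parent. The full interval occurs alone, for at most $\ell$ values of $x$. So the inner sum is at most $C\ell\sum_{|I|\le\ell}u(I)^2$. Summing over $\ell$ proves (a).

*(b) If $u_b$ are the blocks of $u\in\mathbb R^p$, then $\sum_b[u_b]^2\le Cu^TWu$.*

Write $u=\sum_Lu^L$ over dyadic $L\le K$. Here $u^L$ has frequencies $\pi/(2L)<|\omega|\le\pi/L$ for $L<K$, and $u^K$ has the remaining ones. Then $u^TWu\asymp\sum_LL^{1-\gamma}|u^L|^2$.

The dyadic intervals of length $\ell$ in all the blocks, with padding removed, are disjoint. Summing over them gives $\sum_Iu^L(I)^2\le\ell|u^L|^2$. If $L<\ell$, then $u^L$ is the first difference of a sequence $U$ with $|U|\le CL|u^L|$, and
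$$U_t^2\le C\sum_{|s-t|\le L}\{U_s^2/L+L(u^L_s)^2\}.$$
Any interval of length $\ell$ contains $O(1)$ endpoints of the intervals $I$. So in this case $\sum_Iu^L(I)^2\le CL|u^L|^2$. Therefore
$$\Big(\ell^{-\gamma}\sum_Iu(I)^2\Big)^{1/2}\le C\sum_L\min\big\{(\ell/L)^{\frac{1-\gamma}2},(L/\ell)^{\frac\gamma2}\big\}L^{\frac{1-\gamma}2}|u^L| .$$
Young's convolution inequality over the dyadic scales proves (b).

*(c) If $A_{ij}=1(i<j)u_iv_j$, then $[A]\le C[u][v]$.*

For disjoint $I,J$ we have $|A(I\times J)|\le|u(I)v(J)|$. By symmetry it remains to treat $I\subseteq J$. Then
$$A(I\times J)=A(I\times I)+u(I)v(J_I),$$
where $J_I$ is the part of $J$ to the right of $I$.

Now $A(I\times I)=\sum_{G\subseteq I}u(G_-)v(G_+)$, where $G_\pm$ are the halves of the dyadic interval $G$. These terms contribute at most
$$C\Big(\sum_I|I|^{-\gamma}|A(I\times I)|\Big)^2\le C\Big(\sum_G|G|^{-\gamma}|u(G_-)v(G_+)|\Big)^2\le C[u]^2[v]^2 .$$
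The set $J_I$ is a union of siblings of $I$ and of its ancestors, at most one of each length below $|J|$. For fixed $I$, Young's inequality gives $\sum_{J\supseteq I}|J|^{-\gamma}v(J_I)^2\le C[v]^2$. This proves (c).

To finish, note that $B\circ E$ is block tridiagonal. For $u,v$ supported in equal or adjacent blocks, $u^T(B\circ E)v=\langle A,E\rangle$, where $A$ is $uv^T$ or a triangular part of it. By (a), applied on both sides, and by (c),
$$\|\Sigma^{1/2}A\Sigma^{1/2}\|_F\le C[A]\le C[u][v].$$
Bernstein's inequality gives $|\langle A,E\rangle|\le C[u][v](\sqrt{x/n}+x/n)$ with probability at least $1-2e^{-x}$. Take $x=C(k+\log p)$. Use a union bound over the blocks and over $1/4$-nets, of size $9^k$, of the unit sphere of $[\cdot]$. Summing over blocks and applying (b) completes the proof. ∎

**Proof of Proposition 1**

By Bernstein's inequality, $\max|E_{ij}|\le\tau=C\sqrt{\log p/n}$ with probability tending to one. In both parts $\lambda\to0$ and $\tau/\lambda\to0$.

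(i) Here $k\asymp\tau^{-1/(1+\gamma_*)}$ and $\vartheta\le Cp\tau$. By Lemma 4, Lemma 3 applies with $\zeta=C(\lambda+k\tau)$ and gives the claim.

(ii) Here $\vartheta\le C(\sqrt{p/n}+p/n)$ with probability tending to one. Also $k\asymp n^{1/\min(1+2\gamma,2)}$ and $w\asymp n^{1/2-\alpha_s}\ge n^{1/4}$.

The sum in Lemma 4 runs over two intervals of length $O(w\sqrt{\log p})$. By Lemma 5 with $x=3\log p$, it is bounded, simultaneously for all $i$, by
$$\frac C{\sqrt n}\sum_{g\ge0}e^{-cg^2/w^2}+\frac{Cw^{1-\gamma/2}\log p}{\sqrt n}\le\frac{Cw}{\sqrt n}.$$
The last step uses $\log p\le n^{\gamma/8}$. With Lemma 6, we may therefore take
$$\zeta=C(\lambda+\sqrt{k/n}+w/\sqrt n)=O(n^{-\alpha_s}).$$
Since $\beta(k)=O(n^{-\alpha_s}L_n)$, Lemma 3 gives the claim. ∎

**Proof of Proposition 2**

Let $q=\lfloor\min(p,n^{1/(1+2\gamma)})/2\rfloor$, and keep only the first $q$ rows of $D$. For $\xi\in\{-1,1\}^q$ put
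$$\Sigma_\xi=\Sigma_0+\varepsilon_0\mathbb I+c_1(nq)^{-1/2}D^T\xi\xi^TD .$$
Since $(nq)^{-1/2}\le q^{-1-\gamma}$, these matrices lie in $\mathcal L$ when $c_1$ is small. The Kullback–Leibler divergence between any two of the sampling distributions is at most $Cn\|\Sigma_\xi-\Sigma_{\xi'}\|_F^2\le Cc_1^2q$.

Choose $e^{cq}$ sign vectors with pairwise inner products at most $q/2$ in absolute value. For two of them, (1) gives
$$c\,c_1\sqrt{q/n}\le\|D(\Sigma_\xi-\Sigma_{\xi'})D^T\|=\|D\Sigma_\xi(\Sigma_{\xi'}^{-1}-\Sigma_\xi^{-1})\Sigma_{\xi'}D^T\|\le C\|\Sigma_\xi^{-1}-\Sigma_{\xi'}^{-1}\|.$$
Fano's inequality [12], with $c_1$ small, completes the proof. ∎

**Restricting the tuning parameters**

Now let the data be Gaussian, $\Sigma=\Sigma^\sharp$ and $p\ge n$. We examine only entries in the window $\{1,\dots,n\}^2$. There, $\max|E_{ij}|\le\tau=C\sqrt{\log n/n}$ with probability tending to one. We use Lemma 5 with $x=4\log n$. For any fixed finite set of functions, it then holds simultaneously for all rows, intervals and parity classes in the window.

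Call $(\delta,\lambda)$ *$\epsilon$-accurate* if $N\succ0$ and $\|N^{-1}-\Omega\|\le\epsilon$. In that case
$$N\succeq(\Omega+\epsilon\mathbb I)^{-1}=\Sigma-G,\qquad0\preceq G\preceq\Sigma,\qquad G\preceq\epsilon\Sigma^2 . \tag{6}$$

**Lemma 7** *For every large constant $K$ there is $\epsilon_K>0$ such that, for either target and with probability tending to one, every $\epsilon_K$-accurate pair satisfies*
$$|1-\delta|\le1/K,\qquad K(n^{-1/2}+n^{-\gamma})\le\lambda\le1/K .$$

*Proof.* Fix a small $\epsilon$. Let $u$ be the uniform probability vector on $\ell=\lceil\epsilon^{-1/3}\rceil$ consecutive indices containing $i$. By (1) and (6),
$$G_{ii}\le2u^T\Sigma u+2\epsilon|\Sigma(e_i-u)|^2\le C(\ell^{-\gamma}+\epsilon\ell^2).$$
Both $G$ and $N-\Sigma+G$ are positive semidefinite, and $N_{ii}-\sigma_{ii}=E_{ii}$. So on the window, with $\eta=C\epsilon^{\gamma/3}$ and $\|\cdot\|_*$ the nuclear norm,
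$$\max|N_{ij}-\sigma_{ij}|\le\eta,\qquad\|N-\Sigma\|_*\le\eta n . \tag{7}$$

We test (7) against a random matrix. Fix $\theta\le1/16$, put $q=\lfloor\theta n\rfloor$, and consider
$$F=\{d_i^T(N-\Sigma)d_j\}_{i\le q,\ 2q<j\le3q}.$$
It involves two disjoint groups of $2q$ variables. With probability tending to one, the sample covariance $S_1$ of the first group satisfies $S_1\succeq c\mathbb I$. Given the sample of that group, the cross block of $S$ is Gaussian with covariance $n^{-1}S_1\otimes\Sigma_{2|1}\succeq(c/n)\mathbb I$, where $\Sigma_{2|1}$ is the conditional covariance of the second group. On an enlarged probability space we can therefore write
$$S_{2i,2j}=S'_{ij}+c_2Z_{ij}/\sqrt n .$$
The $Z_{ij}$ are independent standard normal variables. They are independent of $S'$ and of the other entries of the cross block, on which we now condition.

By Lemma 5 with $\phi_j=|\cdot|$ and the law of large numbers, the set
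$$\mathcal S=\{(i,j):|S'_{ij}-\sigma_{2i,2j}|\le C/\sqrt n\}$$
has at least $q^2/2$ elements with probability tending to one. Fix a bounded function $\psi$ with $\mathbb E\psi(Z)=0$ and $\mathbb EZ\psi(Z)>0$. Put $U_{ij}=\psi(Z_{ij})1_{\mathcal S}(i,j)$. With probability tending to one, $\|U\|=O(\sqrt n)$ and $\langle Z,U\rangle\asymp n^2$.

Suppose that $N_{2i,2j}=bS_{2i,2j}+b'$ on the support of $U$. On that support,
$$2F=bc_2Z/\sqrt n+Y,$$
where, for $(i,j)\in\mathcal S$,
$$Y_{ij}=bS'_{ij}+b'+N_{2i-1,2j-1}-N_{2i-1,2j}-N_{2i,2j-1}-2d_i^T\Sigma d_j ,$$
and $Y_{ij}=0$ otherwise. By (7), the entries of $Y$ are $O(1+|b|)$.

As $\lambda$ varies, the conditioned entries of $S$ have only $O(n^2)$ patterns of survival. For each pattern, $Y$ lies in a subspace of bounded dimension that does not depend on $Z$. Hoeffding's inequality and a union bound over orthonormal bases of these subspaces give
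$$\langle Y,U\rangle=O\big((1+|b|)n\sqrt{\log n}\big),$$
uniformly in $(\delta,\lambda)$. Since $|\langle F,U\rangle|\le\eta n\|U\|$, it follows that
$$|b|\le C_{\theta,\psi}\,\eta+o(1). \tag{8}$$

We apply (8) twice. First take $\theta$ small and $\psi$ supported far to the right, so that $S_{2i,2j}>K(n^{-1/2}+n^{-\gamma})$ on the support of $U$. If $\lambda$ were below this level, we would have $b=1$. That contradicts (8) for small $\epsilon$.

Next take $\theta=1/16$ and $\psi$ supported in $[-1,1]$. On the support of $U$ we now have $|S_{2i,2j}|\le C(n^{-1/2}+n^{-\gamma})\le\lambda$. So $b=1-\delta$, and (8) gives $|1-\delta|\le1/K$ for small $\epsilon$.

Finally, fix $t\ge1$ with $r_t\le1/(2K)$. If $\lambda>1/K$, then $N_{1,1+t}=(1-\delta)S_{1,1+t}$ differs from $r_t$ by at least $r_t/3$. That contradicts (7) for small $\epsilon$. ∎

**Proof of Proposition 3**

Let $N\succ0$ and $\epsilon=\|N^{-1}-\Omega\|$. The constants $L$, $x$ and $\theta$ below are chosen first, and then $K$ is chosen large. We may assume $\epsilon\le\epsilon_K$. By Lemma 7, $k$ is large, $k/n$ is small, and $|N_{ij}-T_{ij}|\le\lambda/K$.

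If $|\Sigma u|,|\Sigma v|\le C$, applying (6) to $u\pm v$ gives
$$2|u^T(N-\Sigma)v|\le u^T(N-\Sigma)u+v^T(N-\Sigma)v+C\epsilon. \tag{9}$$

*Step 1. For either target, $\epsilon\ge ck^{\gamma-1}$.*

Let $u$ be the unit vector that is constant on $\{1,\dots,m\}$ and zero elsewhere, with $m=Lk$. By (2), $\Omega\preceq\Omega_0\preceq\mathcal T(1/f)$. Hence
$$u^T\Omega u\le m^{-1}\sum_{i\in[1,m]}\sum_{j\notin[1,m]}J_{i-j}\le Cm^{\gamma-1}.$$

We have $|T_{ij}|\le\sigma_{ij}1(\sigma_{ij}>\lambda/2)+2|E_{ij}|$. Also $\sum_{j\le m}|E_{ij}|\le Cm\lambda/K$. This is immediate if $\lambda\ge K\tau$. Otherwise $m\ge n^{1/3}$, and it follows from Lemma 5 and $\lambda\ge K/\sqrt n$. Bounding row sums gives $u^TNu\le Ck^{1-\gamma}(1+L/K)$. For $K\ge L$,
$$1\le(u^TNu)(u^TN^{-1}u)\le C(L^{\gamma-1}+k^{1-\gamma}\epsilon).$$
Taking $L$ large proves the claim.

*Step 2. For the hard target, $\epsilon+\tau\ge c\lambda$.*

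We may assume $\lambda\ge K\tau$. Consider the rectangle with rows $1,\dots,2k$ and columns $2k+\lfloor k/2\rfloor,\dots,4k+1$. Exactly one of its four corner entries survives thresholding. By telescoping, the survival indicator has a nonzero mixed difference on some $2\times2$ cell of adjacent entries.

That cell contains a surviving entry and a deleted one. So all its entries in $S$ and in $\Sigma$ equal $\lambda+O(\lambda/k+\tau)$. Let $u$ and $v$ be the differences of its two row coordinates and its two column coordinates. Then $|u^T(N-\Sigma)v|\ge\lambda/2$. Entries at lag one survive, so the two quadratic forms in (9) are $O(\tau)$. The claim follows.

*Step 3. If $w\ge w_*=(\log n)^{2/\gamma}$, then*
$$\epsilon+\tau+\lambda\ge c\min(k^{1+\gamma}/n,1)\ \ \text{(soft)},\qquad\epsilon+\tau\ge c\min(k/\sqrt n,1)\ \ \text{(hard)}.$$

Fix $x\in[0,1]$ and a small $\theta$. Put $q=\lfloor\theta\min(w,\sqrt n)\rfloor$, and choose $s$ so that $r_{2s}$ is closest to $\lambda+x/\sqrt n$. Then $s\asymp k$ and $q\le k/K$. Let
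$$u=q^{-1/2}\sum_{i=1}^qd_i,\qquad v=q^{-1/2}\sum_{j=s+1}^{s+q}d_j .$$
These vectors satisfy the conditions of (9), by (1). For $t\asymp k$ we have $r_t-r_{t+1}\asymp1/(w\sqrt n)$. So on the block joining the two supports,
$$\sqrt n(\sigma_{ij}-\lambda)=x+O(\theta),\qquad\text{and also}\qquad u^T\Sigma v=O(n^{-1/2}).$$

Within each support all entries of $S$ exceed $\lambda$. Since the coordinates of $u$ sum to zero, $u^T(N-\Sigma)u=u^TEu+O(\lambda)$, and likewise for $v$. By Bernstein's inequality, $u^TEu$, $u^TEv$ and $v^TEv$ are $O(\tau)$ simultaneously for all $q$ and $s$. Thus (9) gives
$$|u^TTv|\le C(\epsilon+\tau+\lambda). \tag{10}$$

On the other hand,
$$u^TTv=\tfrac q2(\bar T_{oo}-\bar T_{oe}-\bar T_{eo}+\bar T_{ee}),$$
where the bars denote averages over the odd and even rows and columns of the block. In these four classes, $\sqrt{\sigma_{ii}\sigma_{jj}}$ takes the values $\varsigma=v_1,\sqrt{v_1v_2},\sqrt{v_1v_2},v_2$. Here $v_1=r_0+M$ and $v_2=r_0+\varepsilon_0$ are different. Since $q^{-\gamma/2}\sqrt{\log n}\to0$, Lemma 5 shows that the class average of a fixed Lipschitz function of $\sqrt nE_{ij}$ converges to its mean at $\varsigma Z$, uniformly in $q$ and $s$.

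For the soft target take $x=0$. Then
$$\sqrt nT_{ij}=(\sqrt nE_{ij})_++O\big(\theta+(\sqrt n|E_{ij}|-K)_+\big).$$
So $\sqrt n\,\bar T=\varsigma/\sqrt{2\pi}+O(\theta+1/K)$. The mixed difference of the leading terms is $(\sqrt{v_1}-\sqrt{v_2})^2/\sqrt{2\pi}>0$. Hence $u^TTv\ge cq/\sqrt n$.

For the hard target, $T_{ij}=\lambda1(S_{ij}>\lambda)+O(n^{-1/2}+|E_{ij}|)$. Sandwich the indicator between two functions of $\sqrt nE_{ij}$ with Lipschitz constant $1/\theta$. With $\Phi$ the standard normal distribution function, this gives
$$\bar T/\lambda=\Phi(x/\varsigma)+O(\theta+1/K).$$
The mixed difference $\Phi(x/v_1)-2\Phi(x/\sqrt{v_1v_2})+\Phi(x/v_2)$ vanishes at $x=0$ and has derivative $(v_1^{-1/2}-v_2^{-1/2})^2/\sqrt{2\pi}>0$ there. Fix an $x$ at which it is positive. Then $u^TTv\ge cq\lambda$.

Substitute these bounds in (10). In the hard case, the term $\lambda$ is absorbed because $q\to\infty$. This proves Step 3.

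*Part (a).* If $k\le\sqrt n$, Step 1 gives the claim. Otherwise $w\ge cn^{\gamma/2}$, so Step 3 applies. Since $\gamma\ge1/2$, Step 1 also gives $\epsilon\ge c\lambda$. Therefore $\epsilon+\tau\ge cn^{-(1-\gamma)/2}$, and $\tau$ is negligible.

*Part (b).* Let $k_*=n^{1/(2+2\gamma_*)}$. If $k\le k_*w_*$, Steps 1 and 2 give
$$\epsilon+\tau\ge ck^{-\gamma_*}\ge cn^{-\alpha_h}/\log^2n .$$
Otherwise $w\ge w_*$, and Step 3 gives $\epsilon+\tau\ge ck_*/\sqrt n=cn^{-\alpha_h}$. Again $\tau$ is negligible.

*Part (c).* Since $\gamma<1/2$, Lemma 7 gives $\tau=o(\lambda)$. By Lemma 4, on the window,
$$\|T-\mathcal T(\tilde f)\|\le C+o(k^{1-\gamma}).$$
Let $z_j=(Lk)^{-1/2}e^{3\pi\mathrm ij/(2k)}$ for $j\le Lk$, and $z_j=0$ otherwise. Then
$$z^*\mathcal T(\tilde f)z=\tilde f\big(3\pi/(2k)\big)+O(k^{1-\gamma}/L).$$
By (5) and $\gamma<\gamma_0$, the first term is at most $-ck^{1-\gamma}$. Hence
$$k^{\gamma-1}z^*Nz\le-c+C/L+CL/K+Ck^{\gamma-1}+o(1)<0$$
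when $L$ and then $K$ are large. This contradicts $N\succ0$, so $\epsilon>\epsilon_K$. ∎

## DISCUSSION AND SUMMARY

**Gains and limits**

- The inverse can be consistent while the covariance error diverges. In Proposition 1 with $\delta=1$ and $p\ge n$, we have $\|\hat\Sigma^N\|=O_p(k^{1-\gamma})$ with $k=o(n)$, whereas $\|\Sigma\|\asymp p^{1-\gamma}$.
- For the hard target, and for $\gamma\ge1/2$, the bounds match only up to logarithms. The best hard exponent at $\gamma=\gamma_0$ is not determined.
- For $\gamma>1/2$ we find the best exponent of NOVELIST but do not claim that it is minimax.
- Parts (a) and (b) of Proposition 3 use unequal variances. They do not cover a version that thresholds sample correlations.
- The thresholds in Proposition 1 depend on $\gamma$. We do not analyse cross validation.

**The role of δ**

- Under Proposition 1(ii) with $\gamma<1/2$, take $\delta=0$ for $p\le n^{1/(1+2\gamma)}$ and $\delta=1$ otherwise. By Proposition 2 this is minimax. The minimax rate for the inverse thus changes form at $p\asymp n^{1/(1+2\gamma)}$. Balancing the bound of [8] suggests $p\asymp n^{1/(2\gamma)}$, up to logarithms.
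- Huang and Fryzlewicz observe that the best $\delta$ can lie outside $(0,1)$. For positive definite estimates on $\mathcal L$, in the setting of Corollaries 1 and 2, such values do not improve the exponents found there.
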